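# Replicated hmMDPs: Trading Sites for Computation in Adaptive Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Ecologists who are unsure how a system responds to management prefer to run replicated experiments. Hidden model MDPs (hmMDPs) were proposed with the opposite case in mind, a single endangered population, and solving them is PSPACE-complete. We ask how much of this difficulty is due to the lack of replicates. We consider identical sites that are managed simultaneously for $H$ steps, each earning a total reward in $[0,1]$. They evolve independently under one hidden model, drawn from a list of $k$. We show that a quasi-polynomial-time planner with $n\cdot\mathrm{polylog}(kH)$ sites can match the optimal reward per site for $n$ sites, up to any fixed additive error. A polynomial-time planner does so with $nH^4\cdot\mathrm{polylog}(kH)$ sites. Neither bound depends on the number of states or actions, or on how far apart the models are. Conversely, for inputs of size $s$ and any fixed $\delta>0$, no quasi-polynomial-time planner can always come within $1/4$ of the single-site optimum using $O(\log^{1-\delta}s)$ sites, unless NP has randomized quasi-polynomial-time algorithms.

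## Introduction

Adaptive management treats each intervention in an ecosystem as both a remedy and an experiment (Walters and Hilborn 1978). Chadès et al. (2012) formalized it as a hidden model MDP. Several experts each supply a model, one model is correct, and the manager learns about it by watching the population. They motivated the framework in part by endangered species, for which replicated experiments may be impossible, and showed that the finite-horizon problem is PSPACE-complete (see also Steimle, Kaufman, and Denton 2021).

Efficient planners with guarantees have since been obtained by restricting the models. Chen et al. (2024) plan in quasi-polynomial time when the models are separated, for example by a fixed distance at every state-action pair. Golowich, Moitra, and Rohatgi (2022) do so for POMDPs under an observability condition. Other work grants the manager extra time. Kolter and Ng (2009) allow polynomially many suboptimal steps under Dirichlet priors, and Golovin, Krause, and Ray (2010) allow a logarithmic factor more sequential tests in a problem without dynamics. Concurrent reinforcement learning does study parallel copies of one MDP, but measures performance against a manager who knows the model (Guo and Brunskill 2015; Dimakopoulou and Van Roy 2018). Within a single management program that benchmark can be unattainable, however many copies there are.

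Here we ask a different question: **how many replicates does an efficient manager need in order to do as well, per site, as a manager with unlimited computing power?** For finite-horizon hmMDPs with normalized rewards and a fixed additive error, we show that a polylogarithmic factor suffices in quasi-polynomial time. Under a standard complexity assumption, a nearly logarithmic factor is necessary. We also give a polynomial-time method whose factor is polynomial in the horizon. The transition models are arbitrary, and no extra time steps are used. To our knowledge, these are the first guarantees of this kind.

### Case Study

A stylized example shows what replicates can and cannot do. Four equally credible experts each claim that a different treatment is the only one that works. Treatment is irreversible, and its outcome is seen one season later. The right treatment earns $1$ if applied now and $0.9$ if applied next season. A wrong one earns $0$.

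A single site is worth $1/4$. With $n\ge3$ sites, we can treat three pilot sites now and let the others wait, which earns $0.9-1.95/n$ per site. No number of sites earns more than $0.9$, although a manager who knew the model would earn $1$. Moreover, no expert recommends waiting, so following a randomly chosen expert at each site still earns $1/4$. A manager with many sites must therefore still plan around what will be learned, and when.

We first recall hmMDPs, then define their replicated version and state its complexity. The solution methods and their proofs follow, after which we return to the example.

## hmMDPs

A finite-horizon hmMDP consists of:

- finite sets $X$ of observed states and $A$ of actions, and an initial state $x_0$;
- a set $Y$ of $k\ge2$ models, with a prior $b_0$ of full support;
- transition probabilities $p_y(x'|x,a)$ for each $y\in Y$;
- a horizon $H$, where step $t\in\{0,\dots,H-1\}$ leads from $x_t$ to $x_{t+1}$;
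- rewards $r^t_y(x,a)$, which may include discounting.

The model $y$ is drawn once from $b_0$. The manager observes states and actions only. We normalize rewards so that, for each $y$, the total along any sequence of states and actions lies in $[0,1]$. All data are rational and given as tables. The *size* $s$ is their bit length plus $H$.

## From hmMDPs to Replicated hmMDPs

### Definition of a Replicated hmMDP

The $n$-site version of an hmMDP makes the following assumptions:

1. All sites start in $x_0$ and share the same hidden model $y$.
2. All sites take each step simultaneously. Given $y$ and the current states and actions, their transitions are independent.
3. The manager sees every site and may choose a different action at each.

The *value* of a policy is its expected total reward divided by the number of sites, including any sites used for experiments. We write $v_n$ for the optimal value. Thus $v_1$ is the usual hmMDP value.

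### Complexity of Replicated hmMDPs

Let $n\ge1$ and $\varepsilon\in(0,1)$. Each time bound below covers both computing and executing the policy.

**Proposition 1.** *In time polynomial in $s$, $n$ and $1/\varepsilon$, one can construct a policy of value at least $v_n-\varepsilon$ for*
$$N=O\big(n\,\varepsilon^{-5}H^4\log^6(kH/\varepsilon)\big)\quad\textit{sites.}$$

**Proposition 2.** *In time $\exp(\mathrm{polylog}(sn/\varepsilon))$, one can construct a randomized policy of value at least $v_n-\varepsilon$ for*
$$N=O\big(n\,\varepsilon^{-5}\log^{10}(kH/\varepsilon)\big)\quad\textit{sites.}$$

**Proposition 3.** *Fix $\delta>0$. Unless NP has bounded-error randomized quasi-polynomial-time algorithms, no quasi-polynomial-time method always constructs a policy of value at least $v_1-1/4$ for $O(\log^{1-\delta}s)$ sites.*

We prove Propositions 1 and 2 in the next section. Proposition 3 follows by reduction from the problem below.

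**Definition 1** (GROUP STEINER TREE, on trees). *Given a rooted tree with edge costs and a family of vertex sets, called groups, find a cheapest rooted subtree that meets every group.*

Halperin and Krauthgamer (2003) show, by a randomized quasi-polynomial-time reduction from an NP-hard problem, that this problem is hard to approximate within $\log^{2-\delta}$ of the input size, for every fixed $\delta>0$.

*Proof of Proposition 3.* Take an instance with at most $\nu$ vertices and groups, none of the groups containing the root, and with optimum $\mathrm{OPT}>0$. By trying polynomially many values, we may assume that we know some $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Delete edges costing more than $\Lambda$. Replace each other edge, of cost $c$, by a path of length $\lfloor \nu c/\Lambda\rfloor+1$. An optimal subtree can now be toured in $4\nu$ moves. The original edges fully traversed in any $4\nu$ moves cost at most $4\Lambda$.

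Build an hmMDP with one equally likely model per group. A site makes $4\nu$ moves in the tree, starting at the root. When it enters the group of the true model, its state records the name of that model. In a final step it names a model and earns $1$ if correct. Then $v_1=1$ and $s=\mathrm{poly}(\nu)$.

Suppose a policy for $N$ sites has value at least $3/4$. Fix its random bits and simulate it with no name ever revealed. Let $Z$ be the set of groups visited. Every model outside $Z$ produces exactly this run, so these models together contribute at most $1/k$ to the value. Hence $E|Z|\ge3k/4-1$. For $k\ge4$ this is at least $k/2$, so $|Z|\ge k/4$ with probability at least $1/3$.

The visited subtree costs at most $4N\Lambda$. Repeat $O(\log\nu)$ times on the groups not yet met, and connect the last three or fewer by cheapest paths. With high probability this is an $O(N\log\nu)$-approximation, which is $O(\log^{2-\delta}\nu)$ under the hypothesis. □

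## Solution Methods

Our policies devote a small fraction of the sites to experiments. We design these *pilots* so that what they announce is, with high probability, a function of the true model alone. The announcements then form a tree with at most $k$ leaves, against which planning is easy. We add pilots until no single site, whatever it does, can learn appreciably more than the announcements already tell it. The outline resembles the explore-or-exploit argument of Kearns and Singh (2002). Making a conclusion insensitive to the particular sample is the theme of Impagliazzo et al. (2022).

### Comparing Two Processes

For distributions $p$ and $q$, put
$$h^2(p,q)=1-\sum_i\sqrt{p_iq_i},\qquad \kappa(p,q)=\frac12\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}.$$
The Hellinger distance $h$ is a metric, and total variation distance is at most $\sqrt2\,h$. Also $h^2\le\kappa\le\min(1,2h^2)$. The algorithms use $\kappa$ because it is rational.

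Let $P$ and $Q$ be the laws of the history of two processes that follow the same policy. Histories include the policy's random choices. Given the past and the action, the processes draw the next state from $p_t$ and $q_t$ respectively. Imagine an *alarm* that rings at step $t$ with probability $\kappa(p_t,q_t)$. Alarms are independent given the history and are invisible to the policy. Let $c(P,Q)$ be the probability under $P$ that at least one alarm rings.

**Lemma 1.** $\;c(P,Q)/8\le h^2(P,Q)\le10\,c(P,Q)$.

This is a truncated form of known chain rules for the Hellinger distance (Jayram 2009; Foster et al. 2024). We include a proof.

*Proof.* Let $h_t=h(p_t,q_t)$, $S=\sum_th_t^2$ and $\bar S=\min(1,S)$. Then
$$(1-1/e)\,E_P\bar S\le c(P,Q)\le2E_P\bar S.$$

Summing over histories from the last step backwards, and using $(1-h_t^2)e^{h_t^2}\le1$, gives $\sum\sqrt{PQ}\,e^S\le1$. Hence $\sum\sqrt{PQ}\,S\le h^2(P,Q)$. Since $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$, we get $E_P\bar S\le4h^2(P,Q)$. This proves the first inequality.

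For the second, let $Z_t$ be the square root of the likelihood ratio $Q/P$ after $t$ steps. Under $P$ we have $Z_{t+1}=Z_t\xi$, where conditionally $E(1-\xi)=h_t^2$ and $E(1-\xi)^2\le2h_t^2$. Define
$$\phi(z)=\tfrac12\big(\max(2-z,0)^2-1\big).$$
On $[0,\infty)$ this function is nonincreasing, has a $1$-Lipschitz derivative and takes values in $[-1/2,3/2]$. It satisfies $\phi(1)=0$ and $\phi(z)\ge1-z$. For $z\le2$,
$$E\phi(z\xi)-\phi(z)\le(2-z)zh_t^2+z^2h_t^2\le4h_t^2.$$
For $z>2$ the same bound holds, because $\phi(z\xi)\le\phi(2\xi)$ and $\phi(z)=\phi(2)$.

Sum these increments, stopping just before the running sum of the $h_t^2$ would exceed $1$. Afterwards $\phi$ can rise by at most $2$. Therefore
$$h^2(P,Q)=E_P(1-Z_H)\le E_P\phi(Z_H)\le4E_P\bar S+2P(S>1)\le6E_P\bar S\le10\,c(P,Q).\quad\square$$

### Scenario Trees

A *scenario tree* is a sequence of partitions of $Y$, one for each time $0,\dots,H$, starting with $\{Y\}$ and each refining the last. Write $C_t(y)$ for the cell of $y$ at time $t$. Each cell at time $t+1$ carries a transition kernel for step $t$.

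An *informed policy* controls one site and is told $C_t(y)$ before choosing its action at step $t$. It may be randomized and depend on the history. The policies we construct are finite-state controllers, with a default action for unforeseen inputs. Their alarm probabilities can be computed by forward recursion.

In the *surrogate* of the tree, $y$ is still drawn from $b_0$, but step $t$ uses the kernel of $C_{t+1}(y)$ instead of $p_y$. The posterior at time $t$ is then exactly $b_0$ conditioned on $C_t(y)$. So the surrogate is a fully observable MDP on triples (time, cell, state), with at most $(H+1)k|X|$ states. Its optimal value $W$ is computable in polynomial time.

Let alarms compare $p_y$ with the surrogate kernel. For an informed policy $\pi$, write $c_{\rm sur}(\pi)$ and $c_{\rm real}(\pi)$ for the probability of an alarm under surrogate and real transitions, averaged over $y$. Applying Lemma 1 in both directions gives
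$$c_{\rm sur}(\pi)\le80\,c_{\rm real}(\pi).\tag{1}$$
Fix $\eta=\varepsilon^2/(500n)$. Call the tree *faithful* if $c_{\rm sur}(\pi)\le\eta$ for every informed policy $\pi$.

Let $\mathcal P$ be a list of informed policies. Write $P^\sigma_{y,t}$ for the law of the real history of $\sigma$ in model $y$ through step $t$, ending with $x_{t+1}$. For models that receive the same announcements up to time $t$, put
$$d_t(y,y')^2=\sum_{\sigma\in\mathcal P}h^2\big(P^\sigma_{y,t},P^\sigma_{y',t}\big).$$
We say that $\mathcal P$ *$\rho$-decodes the tree outside $U\subseteq Y$* if $d_t(y,y')\ge\rho$ whenever $y,y'\notin U$ share a cell at time $t$ but not at time $t+1$.

**Lemma 2.** *Suppose a tree is faithful and $\mathcal P$ $\rho$-decodes it outside $U$, where $b_0(U)\le\varepsilon/5$. Let $m=\lceil\rho^{-2}\ln(5kH/\varepsilon)\rceil$. Then value $v_n-\varepsilon$ is attainable with any $N\ge\max(1,5m|\mathcal P|/\varepsilon)$ sites, in time polynomial in $s$, $N$ and the sizes of the listed controllers.*

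*Proof.* Run an optimal $n$-site policy with surrogate transitions. Each site then follows an informed policy, since the announcements allow it to simulate the other sites. The value is therefore at most $W$, and the probability of an alarm at some site is at most $n\eta$. Apply Lemma 1, revealing the transitions of the sites one at a time. The real and surrogate histories have average total variation distance at most $\sqrt{20n\eta}=\varepsilon/5$. Hence $W\ge v_n-\varepsilon/5$.

By the same argument, an optimal surrogate policy $\pi^*$ earns at least $W-\varepsilon/5$ under real transitions, provided the announcements are correct.

To produce the announcements, run each policy of $\mathcal P$ on $m$ pilots. After step $t$, consider the models in the currently announced cell that are not in $U$. Choose one that maximizes the likelihood of all pilot transitions so far, and announce its cell at time $t+1$.

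Until the first error, this process agrees with the one in which all announcements are correct. In the latter, pilots are independent given $y$. Let $y\notin U$, and let $y'$ be a candidate that would give a wrong announcement after step $t$. By Markov's inequality for the square root of the likelihood ratio, $y'$ is at least as likely as $y$ with probability at most
$$\prod_{\sigma\in\mathcal P}\big(1-h^2(P^\sigma_{y,t},P^\sigma_{y',t})\big)^m\le e^{-m\rho^2}.$$
A union bound over $y'$ and $t$ gives error probability at most $\varepsilon/5$.

Run $\pi^*$ at all other sites. The two surrogate comparisons, the set $U$, decoding errors and the fraction of pilots each cost at most $\varepsilon/5$. □

### Consensus Models and Cuts

We build trees by splitting off experts who disagree with a consensus, in the spirit of the halving algorithm (Littlestone 1988).

**Lemma 3.** *For nonempty $G\subseteq Y$ one can compute in polynomial time a kernel $q_G$ such that, at each pair $(x,a)$ and for each $y\in G$, at least half of the $y'\in G$ satisfy $\kappa(p_y,p_{y'})\ge\kappa(p_y,q_G)/8$.*

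*Proof.* Fix $(x,a)$. Let $\mu(y)$ be the least number such that more than half of the $y'\in G$ have $\kappa(p_y,p_{y'})\le\mu(y)$. At least half then have $\kappa(p_y,p_{y'})\ge\mu(y)$. Take $q_G(\cdot|x,a)$ from a model $y^*$ that minimizes $\mu$. The majorities for $y$ and $y^*$ share some $y'$. The triangle inequality for $h$ gives
$$\kappa(p_y,p_{y^*})\le4\kappa(p_y,p_{y'})+4\kappa(p_{y'},p_{y^*})\le8\mu(y).\quad\square$$

For a set $I$ of steps, let $e^\sigma(y,G,I)$ be the probability, when $\sigma$ runs in the real model $y$, that an alarm comparing $p_y$ with $q_G$ rings during $I$. Give the models weights $w(y)=b_0(y)+1/k$, which sum to $2$. For $\lambda\in(0,1]$, set
$$J=\lceil\log_2(2k)/\lambda\rceil,\qquad\rho=1/(144J).\tag{2}$$

**Lemma 4** (Cut). *Let $y\in R\subseteq G$ and $I\subseteq\{0,\dots,t\}$. Suppose each policy of $\mathcal P$ receives the same announcements up to time $t$ in all models of $R$, and*
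$$\sum_{\sigma\in\mathcal P}e^\sigma(y,G,I)\ge1.$$
*Then, in time polynomial in $s$ and the sizes of the controllers, one can find sets with $y\in D^\circ\subseteq D\subseteq R$ such that:*

1. $|D|\le\frac23|G|$;
2. $w(D\setminus D^\circ)\le\lambda\,w(D)$;
3. $d_t(y',y'')\ge\rho$ *for all $y'\in D^\circ$ and $y''\in R\setminus D$.*

*Proof.* Build the common announcements into the policies. They can then be run in any model of $G$, and $d_t$ is a pseudometric on $G$.

We first show that $y$ is far from a third of $G$. Let $f(x,a)$ be the probability that the first alarm in $I$ occurs at the pair $(x,a)$, summed over $\sigma\in\mathcal P$. Its total mass is at least $1$. Call a pair *good* for $y'$ if the inequality of Lemma 3 holds there. For a uniform $y'\in G$, the good pairs carry at least half of $f$ on average. So they carry at least a quarter of $f$ for at least a third of the $y'$.

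Fix such a $y'$. Keep each alarm at a good pair with probability $1/8$, and drop all others. At every step, a kept alarm is no more likely than an alarm comparing $p_y$ with $p_{y'}$. Thus $\sum_\sigma c(P^\sigma_{y,t},P^\sigma_{y',t})\ge1/32$, and Lemma 1 gives $d_t(y,y')\ge1/16$.

We now use region growing (Leighton and Rao 1999). Within $R$, draw an arc from $y'$ to $y''$ when $\sum_\sigma c(P^\sigma_{y',t},P^\sigma_{y'',t})<8\rho^2$. By Lemma 1, an arc implies $d_t<9\rho$, and its absence implies $d_t\ge\rho$. Let $D_j$ be the set reachable from $y$ by at most $j$ arcs. Since $w(D_0)\ge1/k$ and $(1+\lambda)^J\ge2k$, some $j<J$ has $w(D_{j+1})\le(1+\lambda)w(D_j)$.

Take $D^\circ=D_j$ and $D=D_{j+1}$. Properties 2 and 3 are immediate. Every member of $D$ is at distance less than $9J\rho=1/16$ from $y$, which gives property 1. □

From now on, let $L=1+\lfloor\log_{3/2}k\rfloor$. By property 1, a chain of sets obtained from $Y$ by successive cuts has at most $L$ members.

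### A Polynomial-Time Method

Give each model $y$ a *label* $G_t(y)$ at each step $t$. A label is a set of models containing $y$. Two models share a cell at time $t+1$ if their labels agree at steps $0,\dots,t$, and that cell carries the kernel $q_{G_t(y)}$. Take $\lambda=\varepsilon/(10HL)$.

**Algorithm 1:** Pilot design in polynomial time

1. Set all labels to $Y$, and let $\mathcal P$ and $U$ be empty.
2. By dynamic programming, find an informed policy $\pi$ that maximizes the expected *number* of alarms in the surrogate. If this number is at most $\eta$, stop.
3. Append $\pi$ to $\mathcal P$.
4. While some $(y,t)$ has $\sum_{\sigma\in\mathcal P}e^\sigma(y,G_t(y),\{t\})\ge1$, apply Lemma 4 with $G=G_t(y)$ and $R=C_{t+1}(y)$. Give every model of $D$ the label $D$ at step $t$, and add $D\setminus D^\circ$ to $U$.
5. Return to line 2.

*Proof of Proposition 1.* The partitions only become finer, so policies already in the list remain informed policies with unchanged behaviour. On termination the tree is faithful.

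Each pair $(y,t)$ holds at most $L$ labels during the run. So there are at most $kHL$ cuts, and $b_0(U)\le w(U)\le2\lambda HL=\varepsilon/5$.

Suppose $y,y'\notin U$ end in the same cell at time $t$ but not at time $t+1$. Their labels before step $t$ always agreed. They were therefore first separated by a cut at step $t$, with one in $D^\circ$ and the other in $R\setminus D$. Appending policies only increases $d_t$, so the final list $\rho$-decodes the tree outside $U$.

It remains to bound the length of the list. An appended policy has $c_{\rm sur}(\pi)>\eta/H$. By (1) and a union bound,
$$\sum_{y,t}b_0(y)\,e^\pi(y,G_t(y),\{t\})\ge c_{\rm real}(\pi)>\frac{\eta}{80H}.$$
Fix $(y,t)$ and one of its labels. A policy is appended only when the sum in line 4 is below $1$. Hence the terms $e^\pi(y,G_t(y),\{t\})$ of the policies appended while this label is held sum to less than $2$. It follows that $|\mathcal P|\,\eta/(80H)\le2HL$, that is, $|\mathcal P|=O(nH^2L/\varepsilon^2)$.

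Thus the algorithm runs in polynomial time. By (2), $1/\rho=O(HL^2/\varepsilon)$. Lemma 2 gives $N=O(n\varepsilon^{-5}H^4L^5\log(kH/\varepsilon))$. □

### Maximizing the Probability of an Alarm

Algorithm 1 pays for the horizon in two ways. It counts repeated alarms on one trajectory, and it may make the same distinction between models afresh at every step. The next lemma removes the first cost. Put $B=\lceil\log_2(H+1)\rceil$.

**Lemma 5.** *Given a scenario tree, one can compute in time $(s/\eta)^{O(B)}$ an informed policy $\sigma$ with*
$$(B+1)\,c_{\rm sur}(\sigma)\ge\max_\pi c_{\rm sur}(\pi)-\eta/2.$$

The proof adapts the recursive greedy method of Chekuri and Pál (2005). Rohwedder and Zenklusen (2026) obtain comparable guarantees for submodular MDPs by linear programming. In our objective the hidden model is correlated with the path through the tree, so we give a direct argument.

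*Proof.* Consider an interval $I$ of steps and a surrogate state at its start, with $y$ drawn from the posterior at that state. Take weights $\omega:Y\to[0,1]$ and a terminal reward $g$ on the states at the end of $I$. For a policy $\pi$ on $I$, let $g(\pi)$ be the expected terminal reward, and let
$$F_\omega(\pi)=E\big[\omega(y)\,\mathbf 1\{\text{an alarm rings in }I\}\big].$$
Let $\zeta=\eta/2^{B+1}$. For $|I|\le2^d$ we construct $\sigma$ such that, for all $\pi$,
$$(d+1)F_\omega(\sigma)+g(\sigma)\ge F_\omega(\pi)+g(\pi)-(2^d-1)\zeta.\tag{3}$$
The lemma is the case $d=B$, $\omega=1$, $g=0$.

If $|I|=1$, choose the action that maximizes $F_\omega+g$. Otherwise split $I$ into consecutive nonempty intervals $I_1,I_2$ of length at most $2^{d-1}$. Recursive calls satisfy (3) with factor $d$ and error $\zeta'=(2^{d-1}-1)\zeta$. Let $z$ range over the at most $k|X|$ surrogate states at the junction, and write $E_{y|z}$ for expectation under the posterior at $z$.

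*Construction.* Run $M$ rounds. Round $i$ starts with numbers $u_i(z,y)\in[0,1]$ and proceeds as follows.

- For each $z$, solve $I_2$ from $z$ with weights $\omega(y)u_i(z,y)$ and terminal reward $g$. Call the result $\psi_{i,z}$, and let $c_i(z,y)$ be its alarm probability given $y$.
- Set $g_i(z)=E_{y|z}\big[\omega\,(1-u_i+d\,u_ic_i)\big]+g(\psi_{i,z})$.
- Solve $I_1$ with weights $\omega$ and terminal reward $g_i$. Call the result $\sigma_i$, and let $P_i(z)$ be its probability of ending in $z$.
- Update each $u_i(z,y)$ by projected gradient descent on the affine loss $u\mapsto P_i(z)\big(1-u+d\,u\,c_i(z,y)\big)$.

The output $\sigma$ first runs $\sigma_i$ for a uniform index $i$. On reaching $z$, it draws a fresh index $j$ with probability proportional to $P_j(z)$ and runs $\psi_{j,z}$.

*Analysis.* Let $\bar P(z)$ be the average of the $P_i(z)$. Let $\alpha_1(z,y)$ and $\alpha_2(z,y)$ be the probabilities that $\sigma$ has an alarm in $I_1$ and in $I_2$, given $(z,y)$. These two events are independent given $(z,y)$.

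The losses have slopes at most $d$ in absolute value. With step size $1/(d\sqrt M)$, gradient descent has average regret $O(d/\sqrt M)$ against every fixed $u\in[0,1]$ (Zinkevich 2003). Rounding the iterates to multiples of $1/M$ adds only a term of the same order. Comparing with $u=0$ and $u=1$, and taking $M$ polynomial in $s/\eta$, we obtain
$$\frac1M\sum_iP_i(z)(1-u_i+d\,u_ic_i)\le\bar P(z)\min(1,d\alpha_2)+\frac{\zeta}{k|X|}.\tag{4}$$

Any continuation $\pi_2$ from $z$ satisfies
$$F_\omega(\pi_2)+g(\pi_2)\le E_{y|z}[\omega(1-u_i)]+F_{\omega u_i}(\pi_2)+g(\pi_2)\le g_i(z)+\zeta'.$$
The posterior given any history that ends in $z$ is the posterior at $z$. So a union bound over the two intervals, followed by the guarantee for $\sigma_i$, gives
$$F_\omega(\pi)+g(\pi)\le d\,F_\omega(\sigma_i)+g_i(\sigma_i)+2\zeta'$$
for every $\pi$ and $i$. Averaging over $i$ and using (4),
$$F_\omega(\pi)+g(\pi)\le E\big[\omega\,(d\alpha_1+\min(1,d\alpha_2))\big]+g(\sigma)+2\zeta'+\zeta,$$
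where the expectation is over $(z,y)$ under $\sigma$. Now $\min(1,d\alpha_2)\le\alpha_1+(1-\alpha_1)d\alpha_2$, so the expectation is at most
$$(d+1)\,E\big[\omega\,(\alpha_1+(1-\alpha_1)\alpha_2)\big]=(d+1)F_\omega(\sigma).$$
This proves (3). The number of calls, the controller size and the bit lengths each grow by a polynomial factor per level, and there are at most $B$ levels. □

### A Method with Polylogarithmically Many Sites

We now let each distinction between models persist until the horizon. The difficulty is timing. A new policy might detect the same disagreement just one step earlier than the existing pilots, and this could happen $H$ times. We control it with a binary search for the detection time, run for all models at once.

A *hierarchy* is a rooted tree of nodes $(G,\beta)$, where $G\subseteq Y$ and $\beta$ is a *birth step*. The root is $(Y,0)$. The children of $(G,\beta)$ have disjoint sets contained in $G$ and birth steps at least $\beta$.

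A hierarchy defines a scenario tree. At time $0$ we announce the root. After step $t$ we announce the deepest node $(G,\beta)$ with $y\in G$ and $\beta\le t$, and the kernel for step $t$ is $q_G$. Cells consist of the models that receive the same announcement. Write $T_\ell$ for the hierarchy truncated at depth $\ell$. Its announcements can be recovered from those of the full hierarchy.

**Building the hierarchy.** We keep lists $\mathcal P_{\ell,i}$ for $0\le\ell<L$ and $1\le i\le B$, ordered lexicographically by $(\ell,i)$. Policies in $\mathcal P_{\ell,i}$ read the announcements of $T_\ell$. Let $\mathcal P_\ell$ be the concatenation of $\mathcal P_{\ell,1},\dots,\mathcal P_{\ell,B}$. For $y$ in a node $(G,\beta)$ of depth $\ell$, abbreviate
$$e^\sigma_{\ell,y}(t)=e^\sigma\big(y,G,\{j:\beta\le j<\min(t,H)\}\big).$$

Take $\lambda=\varepsilon/(10L)$. Start with the root and $U=\emptyset$. For $\ell=0,1,\dots$, process each node $(G,\beta)$ of depth $\ell$ by setting $R=G$ and sweeping $t=\beta,\dots,H-1$. At step $t$, while some $y\in R$ has
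$$\sum_{\sigma\in\mathcal P_\ell}e^\sigma_{\ell,y}(t+1)\ge1,$$
apply Lemma 4 to $\mathcal P_\ell$, create the child $(D,t)$, remove $D$ from $R$, and add $D\setminus D^\circ$ to $U$. The lemma applies because $T_\ell$ makes the same announcements for all models of $G$. Ties are broken in a fixed way, so $T_\ell$ depends only on $\mathcal P_0,\dots,\mathcal P_{\ell-1}$.

**The binary search.** For $y$ in a node of depth $\ell$, put $t_0=0$. For $i=1,\dots,B$, let $t_i^+=t_{i-1}+2^{B-i}$, and call $y$ *open at $(\ell,i)$* if
$$\sum_{\sigma\in\mathcal P_{\ell,i}}e^\sigma_{\ell,y}(t_i^+)<1.$$
Set $t_i=t_i^+$ if $y$ is open, and $t_i=t_{i-1}$ otherwise. For given $\ell$ and $y$, the time $t_i^+$ depends only on the lists that precede $\mathcal P_{\ell,i}$. Define
$$\Delta_{\ell,i}(\sigma)=\sum_{y\text{ open at }(\ell,i)}b_0(y)\,e^\sigma_{\ell,y}(t_i^+),\qquad\theta=\frac{\eta}{160\,LB(B+1)}.$$

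**Algorithm 2:** Pilot design in quasi-polynomial time

1. Start with all lists empty.
2. Build the hierarchy and $U$ from the lists.
3. Compute a policy $\pi$ by Lemma 5. If $(B+1)\,c_{\rm sur}(\pi)\le\eta/2$, stop.
4. Let $\pi_\ell$ be the controller $\pi$ supplied with the announcements of $T_\ell$. Find $(\ell,i)$ with $\Delta_{\ell,i}(\pi_\ell)\ge\theta$.
5. Append $\pi_\ell$ to $\mathcal P_{\ell,i}$, empty all later lists, and return to line 2.

Emptying the later lists resembles a finite-injury priority argument. It costs running time but keeps the number of pilots small.

*Proof of Proposition 2.* We establish three facts.

*Line 4 always succeeds.* For $y$ in a node $(G,\beta)$ of depth $\ell$, let $\tau_\ell(y)$ be the birth step of the child that contains $y$, or $H$ if there is none. The surrogate uses $q_G$ for $y$ on the steps $\beta\le t<\tau_\ell(y)$. As $\ell$ varies, these intervals partition the horizon. Moreover, $\pi$ and $\pi_\ell$ receive identical announcements at all steps before $\tau_\ell(y)$. Hence
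$$c_{\rm real}(\pi)\le\sum_\ell\sum_yb_0(y)\,e^{\pi_\ell}_{\ell,y}(\tau_\ell(y)),\tag{5}$$
where the inner sum is over models that belong to a node of depth $\ell$.

We claim that $\tau_\ell(y)\le t_B$. This is clear if $t_B\ge H$, which includes the case where $y$ is open at every index. Otherwise, let $i$ be the last index at which $y$ is not open. Then $t_i^+=t_B+1$, so $\sum_{\sigma\in\mathcal P_\ell}e^\sigma_{\ell,y}(t_B+1)\ge1$. In particular $\beta\le t_B$, and the sweep removes $y$ by step $t_B$. This proves the claim.

Also, $t_B$ is either $0$ or equals $t_i^+$ for the last index at which $y$ is open. The function $e^{\pi_\ell}_{\ell,y}$ is nondecreasing and vanishes at $0$. So (5) gives
$$c_{\rm real}(\pi)\le\sum_{\ell,i}\Delta_{\ell,i}(\pi_\ell).$$
If line 3 did not stop, (1) shows that the left side exceeds $LB\theta$. One of the $LB$ terms on the right is therefore at least $\theta$.

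*The lists stay short, and the algorithm stops.* As long as $\mathcal P_{\ell,i}$ is not emptied, all earlier lists are unchanged. So are $T_\ell$ and the times $t_i^+$. During such a period, consider the potential
$$\sum_yb_0(y)\min\Big(2,\sum_{\sigma\in\mathcal P_{\ell,i}}e^\sigma_{\ell,y}(t_i^+)\Big)\in[0,2].$$
For an open model the inner sum is below $1$, and one policy adds at most $1$. Each appended policy therefore raises the potential by at least $\theta$. Hence $|\mathcal P_{\ell,i}|\le2/\theta$ at all times.

The vector of list lengths increases lexicographically in every iteration, so there are at most $(2/\theta+1)^{LB}$ iterations. Each listed controller comes from a single call to Lemma 5, so controller sizes do not grow across iterations. The total time is $\exp(\mathrm{polylog}(sn/\varepsilon))$.

*The output satisfies Lemma 2.* The tree is faithful by Lemma 5 and the stopping rule. Each model belongs to at most $L$ nodes, so $b_0(U)\le2\lambda L=\varepsilon/5$.

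Suppose $y,y'\notin U$ share a cell at time $t$ but not at time $t+1$. Take the deepest node that contains both and is born by step $t$. Neither model lies in a child of this node born before step $t$. At least one lies in a child born at step $t$, and no such child contains both. So the first cut that removed either of them from $R$ took place at step $t$, with one in $D^\circ$ and the other in $R\setminus D$. By Lemma 4, the concatenation $\mathcal P$ of all lists $\rho$-decodes the tree outside $U$.

Finally, $|\mathcal P|\le2LB/\theta=O(nL^2B^3/\varepsilon^2)$, and (2) gives $1/\rho=O(L^2/\varepsilon)$. Lemma 2 yields
$$N=O\big(n\,\varepsilon^{-5}L^6B^3\log(kH/\varepsilon)\big).\quad\square$$

## Management of Replicated Populations

In the case study, a faithful tree has one cell at the start and four singleton cells after the first season, each carrying its expert's kernel. Three pilots decode it without error. The surrogate has value $W=0.9$ and tells the remaining sites to wait. It finds this action, which no expert recommends, because it records when information will arrive.

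In that example the experts are easy to tell apart. When they differ only slightly, a fixed number of pilots cannot identify the true one, and our methods do not try to. Experts may remain in the same cell provided no single site can notice the difference. Small differences that accumulate over many seasons are accounted for, since alarms are measured along whole trajectories. Experts on the border of a cut, whose classification would be unreliable, are placed in $U$ and have small total prior weight.

## Discussion

Replication is usually valued for statistical reasons. Our results show that it also substitutes for computation. Take $n=1$ and $\varepsilon=1/4$. Under the assumption of Proposition 3, the worst-case number of sites that a quasi-polynomial-time manager needs lies between $\log^{1-\delta}s$ and $O(\log^{10}s)$. More generally, any value attainable with $n$ sites can be approached efficiently with proportionally more.

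The guarantee compares $N$ sites with the optimum for $n$ sites. It does not say that the policy is nearly optimal for $N$ sites. The constants and exponents are far too large to serve as field recommendations, and we have not run experiments. The analysis also assumes that the sites are identical and conditionally independent, and that the true model is on the list.

Two questions remain open here. One is the exact exponent of the logarithm. The other is whether a polylogarithmic factor can be achieved in polynomial time for long horizons. Along the present lines, this would require faster replacements for both Lemma 5 and the restarts in Algorithm 2.
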